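# Multiple Data Splitting Loses FDR Control in Deep Feature Selection: The Exact Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Sawaya (2025) proved that mirror statistics built from the input gradients of a neural network control the false discovery rate (FDR) for one split of the data. To recover power, that paper proposes aggregating many splits by multiple data splitting (MDS). We show that the guarantee does not survive this step, even with independent Gaussian features, and we determine the loss.

For every informative, self-averaging network whose gradients vary from split to split, the worst-case asymptotic FDR of MDS with $N$ splits, nominal level $\alpha<1-1/N$ and random tie-breaking equals
$$\frac{N\alpha}{\big(\sqrt{1-\alpha}+\sqrt{(N-1)\alpha}\big)^2}.$$
This value does not depend on the architecture, the link or the mirror function. It is approached by models that satisfy the design and signal conditions of the single-split theorem. At $\alpha=0.1$ and $N=50$ it is exactly $1/2$, also under the original tie rule and also for least squares. With unboundedly many splits, the worst case is the proportion of null features. The lower bounds come with matching upper bounds, which yield a recalibration of MDS.

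## 1 Introduction

Data splitting gives FDR control without knowledge of the null variance of an importance score. One fits a model on two halves of the sample and uses sign disagreements to estimate the number of false discoveries. Sawaya (2025) showed that this works for essentially any network with a dense first layer trained by stochastic gradient descent.

The selected set depends on the random split and, for a network, on the initialization. The standard remedy is the MDS rule of Dai et al. (2023a). It repeats the selection $N$ times, gives each feature an inclusion rate, and discards the lowest rates up to total mass $\alpha$. Sawaya applies it with $N=20$ and $\alpha=0.1$, and observes higher power and lower FDR in simulations. This suggests extending the single-split theorem to MDS.

We prove that the extension is false. Strong features are selected in every run, while chance selections change between runs. If all chance selections are null, their mass is about $\alpha$ and MDS removes them. Weak relevant features add mass to this pool, so part of the pool survives. The survivors are mostly null, and each has only $1/N$ of the inclusion rate of a strong feature. A small surviving mass therefore contains many features.

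Our **main contributions** are:

- *Failure across architectures.* For every informative network that is not reproducible across splits, MDS can have nearly the FDR of selecting all features (Theorem 1).
- *The exact worst case.* Under a self-averaging condition we give matching lower and upper bounds for each $N$ (Theorem 2). With $N=20$ and $\alpha=0.1$ the value is $0.369$.
- *More splits do not help.* The failure persists when $N\to\infty$ at any rate (Theorem 3).
- *A recalibration.* Under the same condition, running each split at level $q/2$ and discarding half of the mass controls the FDR at level $q$ for every $N\ge2$ (Corollary 4.1).

These are worst-case results. They are compatible with good performance on particular simulated models.

### 1.1 Related works

**Multiple data splitting.** Dai et al. (2023a,b) introduced MDS and use it with 50 splits. Their FDR guarantee assumes ranking consistency, meaning that relevant features outrank null features with probability tending to one. Our examples contain weak signals and violate that condition. Stability selection (Meinshausen and Bühlmann, 2010) and e-value averaging (Ren and Barber, 2024) are different aggregation rules with their own guarantees.

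**Counterexamples.** Nir and Keinan (2026, Appendix A.3) give an abstract random selector for which majority voting inflates the FDR. They note that it is not constructed from valid knockoff outputs. Ramdas (2026, Section 5) gives a Benjamini–Hochberg example with correlated nulls in which raw selection frequencies fail. Zhang (2026) shows that a single mirror threshold can fail under dependence. In our examples the features are independent, every split is valid, and the selector is a prescribed learner. We are not aware of an earlier determination of the worst-case FDR of the inclusion-rate rule.

**Rotation invariance.** Ng (2004) and Warmuth et al. (2024) use the equivariance of gradient training to prove lower bounds for prediction. Sawaya uses it to identify the null law of one gradient vector. We apply Sawaya's argument to all fits jointly.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, and $\Phi$ for the standard normal distribution function. $\bm P^\perp$ is the projection onto $\mathrm{Col}(\bm B)^\perp$. "With high probability" means with probability tending to one as $n\to\infty$.

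## 2 Problem formulation

We observe an even number $m=m_n$ of independent pairs from the multi-index model
$$\bm x_i\sim\mathcal N(\bm 0,\bm I_n),\qquad y_i=g(\bm B^\top\bm x_i,\varepsilon_i).$$
The noise $\varepsilon_i$ is independent of $\bm x_i$. The matrix $\bm B=(\bm b_1,\dots,\bm b_n)^\top\in\mathbb R^{n\times q^*}$ has orthonormal columns, and $q^*$, $g$ and the noise law are fixed. As in Assumption 1(iii) of Sawaya (2025), we assume that the relevant features are exactly $S=\{j:\bm b_j\ne\bm 0\}$. The design and independence conditions of that paper (its Assumptions 1 and 6) then hold. A selected set $\hat S$ has $\mathsf{FDP}=|\hat S\setminus S|/(|\hat S|\vee1)$ and $\mathsf{FDR}=\mathbb E[\mathsf{FDP}]$.

**Definition 1 (Instance).** An *instance* is a sequence of matrices $\bm B$ for which the empirical law of $(\mathbf 1\{j\in S\},\sqrt n\,\bm b_j)$ converges weakly, with limiting null proportion $\pi_0\in(0,1)$.

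Run $k\in[N]$ splits the sample uniformly at random into two halves and trains on each with fresh randomness. The runs are independent given the data. Each half $h\in\{1,2\}$ yields an importance vector $\bm\xi_{kh}\in\mathbb R^n$. For a network this is the sum of its input gradients over that half. Put
$$M_{kj}=\mathsf{sign}(\xi_{k1,j}\,\xi_{k2,j})\,\psi(|\xi_{k1,j}|,|\xi_{k2,j}|),$$
$$\tau_k=\min\Big\{u\ge0:\frac{\#\{j:M_{kj}<-u\}}{\#\{j:M_{kj}>u\}\vee1}\le\alpha\Big\},\qquad \hat S_k=\{j:M_{kj}>\tau_k\}.$$
Thus one run is Sawaya's Algorithm 1. The function $\psi\not\equiv0$ is nonnegative, symmetric, nondecreasing in each argument and homogeneous of degree $r>0$. It is therefore positive and continuous on $(0,\infty)^2$, and
$$\min(x,y)^r\psi(1,1)\le\psi(x,y)\le\max(x,y)^r\psi(1,1).\tag{1}$$

## 3 Theoretical background

**Assumption 1 (Equivariance).** For all fixed data $(\bm X,\bm y)$ and every orthogonal $\bm U$, we have $\bm\xi(\bm X\bm U,\bm y)\overset{\rm d}=\bm U^\top\bm\xi(\bm X,\bm y)$. Moreover, $\bm P^\perp\bm\xi\ne\bm0$ with high probability.

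Every network and training schedule of Sawaya (2025) has the first property, by the coupling in the proof of Proposition 1 there. Define
$$\bm\zeta_{kh}=\frac{\sqrt n\,\bm\xi_{kh}}{\|\bm P^\perp\bm\xi_{kh}\|},\qquad \bm\theta_{kh}=\frac{\bm B^\top\bm\xi_{kh}}{\|\bm P^\perp\bm\xi_{kh}\|},\qquad \lambda_k=\frac{\|\bm P^\perp\bm\xi_{k1}\|}{\|\bm P^\perp\bm\xi_{k2}\|}.$$
Let $\bm Z$ and $\bm\Theta$ have the $2N$ columns $\bm\zeta_{kh}$ and $\bm\theta_{kh}$. Let $\bm C$ be the Gram matrix of the unit vectors $\bm P^\perp\bm\zeta_{kh}/\sqrt n$, and put $\omega=(\bm\Theta,\bm C,(\lambda_k)_k)$. By homogeneity, $\hat S_k$ is unchanged if we use
$$M_{kj}=\mathsf{sign}(\zeta_{k1,j}\,\zeta_{k2,j})\,\psi(\lambda_k|\zeta_{k1,j}|,|\zeta_{k2,j}|).$$
From now on, statistics and cutoffs are in these units.

**Proposition 1.** *Suppose Assumption 1 holds and $N$ is fixed. The law of $\omega$ does not depend on $\bm B$, and $C_{k1,k2}\overset{\rm p}\to0$. Moreover, $(\bm Z,\omega)$ can be realized so that*
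$$\bm Z=\sqrt n\,\bm B\bm\Theta+\bm\Gamma\bm C^{1/2}+\bm E,\qquad\|\bm E\|_F=O_{\sf p}(1),\tag{2}$$
*where $\bm\Gamma$ has independent standard Gaussian entries and is independent of $\omega$.*

The next two assumptions concern only $\omega$. They are therefore properties of the learner, the link and the sample size, and they leave us free to choose $\bm B$.

**Assumption 2 (Informative and unstable).** There are $c>0$ and a unit vector $\bm e\in\mathbb R^{q^*}$ such that, for two runs and with high probability,
$$\bm e^\top\bm\theta_{kh}\ge c,\qquad\|\bm\theta_{kh}\|\le1/c,\qquad c\le\lambda_k\le1/c,\qquad\bm C\succeq c\bm I_4.$$

The first inequality says that the network learns something. The last says that its errors differ between runs, which is the reason for aggregating.

**Assumption 3 (Self-averaging).** There are constants $\bm\theta\ne\bm0$ and $\rho\in[0,1/2)$ such that $\bm\theta_{kh}\to\bm\theta$, $\lambda_k\to1$, and $C_{kh,k'h'}\to\rho$ for $k\ne k'$, in probability.

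Assumption 3 implies Assumption 2, because the limiting $4\times4$ matrix has eigenvalues $1,1,1\pm2\rho$. The excluded value $\rho=1/2$ means that the sum of the two vectors of a run is asymptotically the same in all runs.

**Proposition 2 (Examples).**

*(i) Deep networks. Let $m/n$ converge in $(0,\infty)$. Let $g$ be bounded and Lipschitz, $\varepsilon_i\sim\mathcal N(0,1)$, and $\mathbb E[y\,\bm B^\top\bm x]\ne\bm0$. Consider the network $\varphi(\bm W^\top\bm x;\vartheta)$ with $\bm W\in\mathbb R^{n\times q}$, where $q$ and $\dim\vartheta$ are fixed. Suppose $\varphi$ is $C^2$ and is bounded, together with its first two derivatives, for bounded $\vartheta$. Initialize $\bm W$ with independent $\mathcal N(0,1/n)$ entries, and $\vartheta$ at a fixed $\vartheta_0$ with $\mathbb E\nabla_{\bm u}\varphi(\bm u;\vartheta_0)\ne\bm0$ for $\bm u\sim\mathcal N(\bm0,\bm I_q)$. Take a fixed number $L$ of full-batch gradient steps of size $\kappa$ on the mean squared loss, where $\kappa L>0$ is a sufficiently small constant. Then Assumption 2 holds, and every subsequence has a further subsequence along which Assumption 3 holds with $\rho>0$.*

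*(ii) Least squares. Let $q^*=1$, $y=\bm B^\top\bm x+\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$, and $m/(2n)\to\delta\in(1,\infty)$. The least-squares coefficient vector satisfies Assumptions 1 and 3 with $\theta=\sqrt{\delta-1}$ and $\rho=(\delta-1)/(2\delta-1)$.*

Part (i) covers a $\tanh$ first layer followed by any fixed smooth architecture. Part (ii) is the linear neuron trained to convergence.

## 4 Methodology and its worst-case FDR

We allow the discarded mass $\beta$ to differ from the single-split level $\alpha$.

**Algorithm 1 (MDS).** Input: $N$, and $\alpha,\beta\in(0,1)$.

1. Compute the inclusion rates $I_j=\frac1N\sum_{k=1}^N\mathbf 1\{j\in\hat S_k\}/(|\hat S_k|\vee1)$.
2. Sort them as $I_{(1)}\le\dots\le I_{(n)}$, breaking ties uniformly at random. Let $\ell$ be the largest index with $I_{(1)}+\dots+I_{(\ell)}\le\beta$.
3. Under the *strict rule*, return $\{j:I_j>I_{(\ell)}\}$. Under the *random rule*, return the features in positions $\ell+1,\dots,n$.

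The procedure of Dai et al. (2023a) is the strict rule with $\beta=\alpha$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\beta=\alpha$. For every $\pi_0\in(0,1)$ and $\eta>0$, there are an instance with null proportion $\pi_0$ and a number $N$ with the following property. Each $\hat S_k$ has $\mathsf{FDP}\le\alpha+o_{\sf p}(1)$, but Algorithm 1 has $\mathsf{FDP}\ge\pi_0-\eta$ with high probability, under either rule.*

For the exact result, call an instance *regular* if the single-split cutoff converges in probability to a finite constant. Lemma A.2 gives a simple sufficient condition. For $N\ge2$ and $\alpha\le\beta<1-1/N$, define
$$\mathsf h(x)=\frac{N\alpha\,(x-\beta)}{x\,\{N(x-\beta)+1-x\}},\qquad \beta<x<1,$$
$$F=\max_x\mathsf h(x)=\frac{N\alpha}{\big(\sqrt{1-\beta}+\sqrt{(N-1)\beta}\big)^2},\qquad F^\circ=\max_{d\in\mathbb N,\ N\beta<d<N}\mathsf h\Big(\frac{N\beta}d\Big).$$
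The maximum defining $F$ is attained at $x=\beta+\sqrt{\beta(1-\beta)/(N-1)}$.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, $N\ge2$ is fixed, and $\alpha\le\beta<1-1/N$.*

*(i) On every regular instance, Algorithm 1 has $\mathsf{FDP}\le F+o_{\sf p}(1)$ under either rule.*

*(ii) For every $\eta>0$ there is a regular instance on which the random rule has $\mathsf{FDP}\ge F-\eta$ with high probability. The same holds for the strict rule with $F^\circ$ in place of $F$. These instances satisfy the signal condition (Assumption 7) of Sawaya (2025) at level $\alpha$.*

Since $\mathsf{FDP}\in[0,1]$, the same bounds hold asymptotically for the FDR. At $\alpha=\beta=0.1$ we have $F=N/(3+\sqrt{N-1})^2$:

| $N$ | 5 | 10 | 20 | 50 | 200 | 1000 |
|---|---|---|---|---|---|---|
| worst-case FDR | 0.200 | 0.278 | 0.369 | 0.500 | 0.683 | 0.835 |

The table applies to both rules. For $N=5,10,50$ we have $F^\circ=F$, with $d=2,5,35$. In the other columns $F^\circ$ and $F$ agree to the digits shown. As $\alpha=\beta\to0$, the inflation factor $F/\alpha$ tends to $N$.

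The instances above depend on $N$. Taking more splits on a fixed instance does not remove the problem.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold with $\rho>0$. Let $N=N_n\to\infty$ at any rate, or replace $I_j$ by its expectation given the data. On every regular instance and under either rule, the FDP converges in probability to a constant that is at most $\min(\pi_0,\alpha/\beta)$. If $\beta=\alpha$, the supremum of this constant over regular instances with null proportion $\pi_0$ equals $\pi_0$.*

The examples for Theorems 1 and 3 contain many very weak features, so they do not meet Sawaya's signal condition. Each single split nevertheless controls the FDR on them.

**Corollary 4.1 (Recalibration).** *Take $\beta=1/2$ and $\alpha=q/2$ for $q\in(0,1)$. Under Assumptions 1 and 3, $\limsup\mathsf{FDR}\le q$ on every regular instance for every fixed $N\ge2$. If $\rho>0$, the same holds for $N_n\to\infty$. No constant larger than $q/2$ is a valid choice of $\alpha$ for all $N$.*

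## 5 Discussion

*Summary of Contributions.* The single-split guarantee for deep feature selection does not extend to MDS at the same level. For self-averaging learners, the loss is an explicit function of the number of splits and the discarded mass. The architecture does not enter it.

*Limitations and Future Directions.* The upper bounds require self-averaging and a regular instance. The extremal instances have a small proportion of strong features, and we have not measured the inflation in finite samples. Lasso-based MDS is not equivariant and is not covered. We have also not compared the power of the recalibrated rule with that of e-value averaging.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Replace $(\bm X,\bm B)$ by $(\bm X\bm U,\bm U^\top\bm B)$. This preserves $\bm y$ and the law of the design. Given the data and the splits, the $2N$ fits are independent, so Assumption 1 applies to them jointly: in law, all are multiplied by $\bm U^\top$. This leaves $\omega$ unchanged, which proves the first claim.

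Now take $\bm U$ Haar distributed among the orthogonal matrices fixing $\bm B$. It follows that, jointly with $\omega$,
$$\bm Z\overset{\rm d}=\sqrt n\,\bm B\bm\Theta+\sqrt n\,\bm O\bm C^{1/2},$$
where $\bm O$ is a uniform orthonormal $2N$-frame in $\mathrm{Col}(\bm B)^\perp$, independent of $\omega$. Write $\bm O=\bm P^\perp\bm\Gamma(\bm\Gamma^\top\bm P^\perp\bm\Gamma)^{-1/2}$. We have $\bm\Gamma^\top\bm P^\perp\bm\Gamma/n=\bm I+O_{\sf p}(n^{-1/2})$ and $\|\bm B^\top\bm\Gamma\|_F=O_{\sf p}(1)$. Hence $\|\sqrt n\,\bm O-\bm\Gamma\|_F=O_{\sf p}(1)$, which gives (2).

The two halves of one run are independent. Their projected directions are therefore independent and uniform, so $C_{k1,k2}=O_{\sf p}(n^{-1/2})$. ∎

### A.2 Auxiliary lemmas

**The limit experiment.** Under Assumption 2, $\omega$ lies in a compact set with high probability. By conditioning on $\omega$ and taking subsequences, it suffices to treat deterministic convergent sequences $\omega_n$, provided our constants are uniform over that set. We may also assume $C_{k1,k2}\to0$.

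By (2) and the law of large numbers, the empirical law of the rows of $\bm Z$, together with their null labels, converges to the following experiment. Draw a label and a vector $\bm b$ from the limit law of the instance, and then draw $\bm\zeta\sim\mathcal N(\bm\Theta^\top\bm b,\bm C)$. We write $M_k$ for the mirror statistic of run $k$ in this experiment.

Each pair $(\zeta_{k1},\zeta_{k2})$ has a positive density. By homogeneity, $M_k$ has no atoms. Consequently, empirical proportions of events defined by thresholding the $M_k$ converge uniformly in the thresholds.

**Available instances.** Let $v\ge0$ be finitely supported, with $\mathbb Ev^2<1$ and $\mathbb P(v=0)\in(0,1)$. Then some instance has $\bm b=v\bm e$, with null label $\{v=0\}$. To see this, give $n-q^*$ rows the values $v\bm e/\sqrt n$ in the required proportions. Use one more row, parallel to $\bm e$, to make $\|\bm B\bm e\|=1$. Let the last $q^*-1$ rows be an orthonormal basis of $\bm e^\perp$. Under Assumption 3 we take $\bm e=\bm\theta/\|\bm\theta\|$.

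For one run with mean $\bm\mu=(\mu_1,\mu_2)\ge\bm 0$, put
$$w_\pm^{\bm\mu}(u)=\mathbb P_{\bm\mu}(\pm M>u),\qquad w_0=w_+^{\bm0}=w_-^{\bm0},$$
$$R(u)=\inf\{\|\bm x\|:\bm x\in(0,\infty)^2,\ \psi(\lambda x_1,x_2)>u\}=R(1)\,u^{1/r}.$$
By (1), $R(1)$ is bounded away from $0$ and $\infty$. A scalar superscript $\mu$ stands for $(\mu,\mu)$. Below, $c'>0$ denotes constants that do not depend on $R$.

**Lemma A.1 (Tails).** *The following hold, with $o(1)$ referring to $R\to\infty$.*

1. *For all $u\ge0$, $\;w_+^{\bm\mu}-w_-^{\bm\mu}\ge(2\Phi(\mu_1)-1)(2\Phi(\mu_2)-1)(w_+^{\bm\mu}+w_-^{\bm\mu})$.*
2. *If $R(u)=R$, then $w_0(u)=e^{-(1/2+o(1))R^2}$ and $w_+^\mu(u)/w_0(u)\ge e^{-\mu^2}\cosh(\mu R)$.*
3. *Let two runs $k\ne l$ have bounded means and thresholds with $R_k(u_k),R_l(u_l)=(1+o(1))R$. Then $\mathbb P(M_k>u_k,M_l>u_l)\le e^{-(1/2+c')R^2}$ for large $R$.*
4. *If $\|\bm\mu\|=O(R^{-2})$, then $w_\pm^{\bm\mu}(u)=(1+o(1))w_0(u)$ uniformly over $u$ with $w_0(u)\ge e^{-R^2}$.*
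5. *If $\mu_1,\mu_2\ge cR^2$ and $R(u)=O(R)$, then $w_+^{\bm\mu}(u)\ge1-e^{-c'R^4}$ for large $R$.*

*Proof.* 1. Given the magnitudes, the two signs are independent with means $\tanh(\mu_h|\zeta_h|)$. Hence
$$w_+-w_-=\mathbb E\big[\tanh(\mu_1|\zeta_1|)\tanh(\mu_2|\zeta_2|)\,\mathbf 1\{\psi(\lambda|\zeta_1|,|\zeta_2|)>u\}\big].$$
Nondecreasing bounded functions of independent variables are nonnegatively correlated (Harris, 1960). Apply this to the two magnitudes and use $\mathbb E\tanh(\mu_h|\zeta_h|)=\mathbb E\,\mathsf{sign}(\zeta_h)=2\Phi(\mu_h)-1$.

2. The event $\{M>u\}$ lies outside the open ball of radius $R$. By monotonicity it contains a square $\bm x+[0,1]^2$ with $\|\bm x\|\le R+1$. This gives the first claim. The event is symmetric under $\bm\zeta\mapsto-\bm\zeta$, so the ratio equals $\mathbb E_0[e^{-\mu^2}\cosh(\mu(\zeta_1+\zeta_2))\mid M>u]$. On the event, $|\zeta_1+\zeta_2|\ge R$.

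3. This is a form of the tail independence of Gaussian vectors (Sibuya, 1960). The $4\times4$ covariance has identity diagonal blocks, so its spectrum is symmetric about $1$. Its largest eigenvalue is therefore at most $2-c$. The event forces the squared norm of the four coordinates to exceed $(2-o(1))R^2$. This has probability at most $e^{-(1-o(1))R^2/(2-c)}$.

4. The likelihood ratio is $1+O(1/R)$ on the ball of radius $2R$. Under both laws the complement has probability $e^{-(2-o(1))R^2}$.

5. By (1), $M>u$ whenever both coordinates exceed $cR^2/2$. ∎

**Lemma A.2 (Cutoffs).** *For one run put $H(u)=\mathbb P(M<-u)-\alpha\mathbb P(M>u)$. Let $\tau^-=\min\{u:H(u)\le0\}$ and $\tau^+=\inf\{u:H(u)<0\}$, and suppose $\tau^+<\infty$.*

1. *The cutoff lies in $[\tau^--o_{\sf p}(1),\tau^++o_{\sf p}(1)]$. If $\tau^->0$, then $H(\tau_k)=o_{\sf p}(1)$.*
2. *Let $H_t$ be a family of such functions that is strictly decreasing in $t$ on $[0,u_0]$, with $H_t(u_0)<0$. Then $\tau_t^-=\tau_t^+$ for all but countably many $t$.*

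*In addition, any run whose cutoff is bounded in probability has $\mathsf{FDP}\le\alpha+o_{\sf p}(1)$.*

*Proof.* The empirical version $H_n$ converges uniformly to the continuous function $H$. It satisfies $H_n(u)>0$ for $u<\tau_k$, and $H_n(\tau_k)\le\alpha/n$. This proves part 1.

If $t<t'$, then $\tau_{t'}^+\le\tau_t^-$. The intervals $(\tau_t^-,\tau_t^+)$ are therefore disjoint, which proves part 2.

For the last claim, use $\pi_0w_0(u)\le\mathbb P(M<-u)$ and $H(\tau_k)\le o_{\sf p}(1)$, and note that $\mathbb P(M>u)$ is bounded below on compact sets. ∎

The strict rule discards a whole tie class. The next lemma keeps different runs in different classes.

**Lemma A.3 (No ties between runs).** *Suppose that, with high probability, each cutoff $\tau_k$ lies in a fixed window $[u_k^-,u_k^+]$ with $0<u_k^-\le u_k^+<2^{r/2}u_k^-$. Then $\mathbb P(|\hat S_k|=|\hat S_l|)\to0$ for $k\ne l$.*

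*Proof.* Restrict the minimum defining each cutoff to its window, using the right endpoint if no point qualifies. With high probability this changes nothing.

Consider the four columns of $\bm Z$ belonging to runs $k$ and $l$. Choose $\bm a\in(0,\infty)^4$ with
$$u_k^+<M_k(\bm a)<2^{r/2}u_k^-,\qquad M_l(\bm a)<u_l^-.$$
Group the null features into fixed disjoint pairs. Rotating the two rows of a pair fixes $\bm B$ and $\omega$, so it preserves the conditional law of $\bm Z$.

Call a pair *switchable* if a rotation by some multiple of $45^\circ$ brings its rows into a small fixed neighborhood of $(\bm a,\bm0)$. The limiting covariance is nonsingular. By (2), the number of switchable pairs therefore tends to infinity in probability.

In four of its eight orientations, the rows of a switchable pair are near $\pm\bm a$ and $\bm 0$. Then one statistic of run $k$ exceeds $u_k^+$, and we call the pair *on*. In the other four, both rows are near $\pm\bm a/\sqrt2$. Apart from the one large statistic of a pair that is on, all statistics of a switchable pair lie below their windows in absolute value.

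Apply independent uniform rotations by multiples of $45^\circ$ to all pairs. Condition on the array before rotation and on the rotations of the non-switchable pairs. The number of pairs that are on is binomial with success probability $1/2$, and $|\hat S_l|$ does not depend on it. Turning one more pair on adds a positive statistic above the window of run $k$, and cannot raise its cutoff. Hence $|\hat S_k|$ is a strictly increasing function of that number. The probability of a tie is at most the largest binomial point probability, which tends to zero. ∎

### A.3 Proof of Theorem 1

We let $n\to\infty$ first. The symbols $o(1)$ and $\asymp$ refer to $R\to\infty$.

*Step 1: The instance.* Take $t\in[1,2]\cdot e^{-R^2/2}$. Let $v$ equal $0$ (null), $R^{-2}$ (weak) and $R^2$ (strong) with probabilities $\pi_0$, $1-\pi_0-t$ and $t$. Then $\mathbb Ev^2<1$ for large $R$.

*Step 2: One run.* Define $u_0$ by $w_0(u_0)=\frac\alpha2e^{-R^2/2}$. By parts 2, 4 and 5 of Lemma A.1, uniformly on $[0,u_0]$,
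$$H(u)=(1-\alpha+o(1))\,w_0(u)-(\alpha+o(1))\,t.$$
Thus $H(0)>0>H(u_0)$. By Lemma A.2 the run controls the FDP, and in the limit $H(\tau_k)=0$. Therefore
$$w_0(\tau_k)=(1+o(1))\frac{\alpha t}{1-\alpha},\qquad\mathbb P(M_k>\tau_k)=(1+o(1))\frac t{1-\alpha}.\tag{3}$$
In particular, $R_k(\tau_k)=(1+o(1))R$, so Lemma A.3 applies.

Use $\alpha\mathbb P(M_k>\tau_k)=\mathbb P(M_k<-\tau_k)$. The positive and negative null tails cancel, and parts 1, 4 and 5 of Lemma A.1 give
$$\mathbb P(M_k>\tau_k,\text{ not strong})-\alpha\,\mathbb P(M_k>\tau_k)\ge(1-\pi_0-t)\,(w_+^{\rm weak}-w_-^{\rm weak})(\tau_k)-te^{-c'R^4}\ge c'R^{-4}t.\tag{4}$$

*Step 3: Aggregation.* Take $N=\lceil R^5\rceil$. Call a feature a *singleton* if exactly one run selects it. By (3) and (4), the null and weak features have total inclusion rate at least $\alpha+c'R^{-4}$. By part 3 of Lemma A.1, those selected more than once have total rate $O(Ne^{-c'R^2})$, and their number is $o(nt)$. So the singletons have total rate at least $\alpha+c'R^{-4}$, with a smaller $c'$.

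By (3), singletons rank below all features selected more than once. The index $\ell$ therefore falls among the singletons. By Lemma A.3, a tie class there consists of the singletons of one run, and has total rate at most $1/N$. Either rule thus retains singletons of total rate at least $c'R^{-4}-1/N$.

Each singleton has rate $\asymp1/(Nnt)$, so at least $c'Rnt$ singletons are retained. The number of other retained features is $O(nt)$. By parts 3, 4 and 5 of Lemma A.1, the singletons of each run have null fraction $\pi_0+o(1)$. The retained singletons consist of whole classes and at most one uniformly chosen subset of a class. Hence $\mathsf{FDP}=\pi_0+o(1)$, and it remains to take $R$ large. ∎

### A.4 Proof of Theorem 2

Under Assumption 3 the limit experiment has the representation
$$\zeta_{k1}=T+G_k+D_k,\qquad\zeta_{k2}=T+G_k-D_k,\qquad T=\mu+\sqrt\rho\,G_0.$$
Here $\mu=\bm b^\top\bm\theta$, $G_0\sim\mathcal N(0,1)$, $G_k\sim\mathcal N(0,\frac12-\rho)$ and $D_k\sim\mathcal N(0,\frac12)$ are independent. On a regular instance, all cutoffs converge to the same $\tau$. Given $T$, the runs select a feature independently with probability $p(T)=\mathbb P(M_1>\tau\mid T)$. Put $\bar p=\mathbb Ep(T)$. Lemma A.2 gives
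$$\mathbb E[p(T);\ \text{null}]\le\alpha\bar p.\tag{5}$$

**Lemma A.4 (Monotonicity).** *The function $p$ is even, continuous, $(0,1)$-valued and strictly increasing in $|T|$. The probability $\mathbb P(\mathrm{null}\mid|T|)$ is nonincreasing in $|T|$. The null fraction $f_i$ among features selected by exactly $i$ runs is nonincreasing in $i$.*

*Proof.* Write $A=T+G_1$. Then $M_1>\tau$ if and only if $|A|>|D_1|$ and $\psi(|A|+|D_1|,|A|-|D_1|)>\tau$. For fixed $D_1\neq0$, this says that $|A|$ exceeds a finite positive threshold. Since $G_1$ has positive variance, the claims about $p$ follow.

If $\rho>0$, the likelihood ratio of $|T|$ for relevant versus null features is a mixture of the nondecreasing functions $e^{-\mu^2/2\rho}\cosh(\mu|T|/\rho)$. If $\rho=0$, all null features have $T=0$. This proves the second claim.

The posterior laws of $|T|$ given $i+1$ and given $i$ selections have a density ratio proportional to $p/(1-p)$, which is increasing. The former is therefore stochastically larger, and the third claim follows. ∎

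**Lemma A.5 (An extremal problem).** *Let $\alpha,\beta\in(0,1)$, $a_1,\dots,a_N\ge0$ and $1\ge f_1\ge\dots\ge f_N\ge0$ satisfy*
$$\sum_iia_i=N,\qquad\sum_iia_if_i\le N\alpha.$$
*Let $0\le s_i\le a_i$, with $s_i=0$ for $i<i_0$ and $s_i=a_i$ for $i>i_0$. Suppose $\sum_ii(a_i-s_i)\ge N\beta$. Then $V=\sum_is_if_i$ and $Q=\sum_is_i$ satisfy*
$$V\le\frac{N\alpha}{(\sqrt{1-\beta}+\sqrt{(N-1)\beta})^2}\,Q.$$

*Proof.* Put $f=f_{i_0}$, so that $V\le fQ$. By Cauchy–Schwarz, the stated factor is at least $\alpha$. We may therefore assume $f>\alpha$ and $V>0$.

The discarded part has null fraction at least $f$. Hence
$$V\le\sum_iis_if_i\le N(\alpha-\beta f).$$
Next, $\sum_iia_i(1-f_i/f)\ge N(1-\alpha/f)$. The terms with $i\le i_0$ are nonpositive, and the others are nonnegative. Since $i\le N$,
$$Q-\frac Vf=\sum_{i>i_0}a_i\Big(1-\frac{f_i}f\Big)\ge1-\frac\alpha f.$$
Put $z=\alpha/f-\beta$, which is positive because $V>0$. The two displays give
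$$\frac QV\ge\frac1f+\frac{1-\alpha/f}{N(\alpha-\beta f)}=\frac1{N\alpha}\Big\{(N-1)z+\frac{\beta(1-\beta)}z+1-\beta+(N-1)\beta\Big\}.$$
The right side equals $1/\mathsf h(\beta+z)$. Its minimum over $z>0$ is attained at $z=\sqrt{\beta(1-\beta)/(N-1)}$, and is the reciprocal of the stated factor. ∎

*Proof of part (i).* Let $n\bar p\,a_i$ be the number of features selected by exactly $i$ runs, and let $n\bar p\,s_i$ of them be retained. Such a feature has rate $(i+o_{\sf p}(1))/(Nn\bar p)$, uniformly. Features are therefore ranked first by $i$.

A rate depends only on the set of runs that select the feature. By exchangeability of the runs in the limit, every set of size $i$ has null fraction $f_i+o_{\sf p}(1)$. Under either rule, the number of retained nulls with count $i$ is thus $n\bar p\,(s_if_i+o_{\sf p}(1))$.

The discarded mass is at least $\beta-o_{\sf p}(1)$. Together with (5) and Lemma A.4, this gives the hypotheses of Lemma A.5 up to $o_{\sf p}(1)$. By compactness, $V\le FQ+o_{\sf p}(1)$.

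Under the random rule, $Q\ge1-\beta-o_{\sf p}(1)$. Under the strict rule, the output is either empty or contains all features with count $N$, which form a positive proportion. In both cases $\mathsf{FDP}\le F+o_{\sf p}(1)$. This argument applies to all $\alpha,\beta\in(0,1)$. ∎

*Proof of part (ii).* Fix $x\in(\beta,1)$, so that $x>\alpha$, and fix a small $\gamma>0$. We construct an instance on which the discoveries of each run are null, weak and strong in proportions close to $\alpha:(x-\alpha):(1-x)$. Here $o(1)$ refers to $u_0\to\infty$.

*Step 1: The instance.* By part 1 of Lemma A.1, we can fix $b>0$ such that
$$w_-^\mu(u)\le\gamma^2w_+^\mu(u)\qquad\text{for all }\mu\ge b,\ u\ge0.\tag{6}$$
By part 2, the continuous function $K=w_+^b/w_0$ tends to infinity. There are therefore arbitrarily large $u_0$ with $K(u_0)=\max_{u\le u_0}K(u)$. Choose one, and put $R=R(u_0)$ and $\epsilon=w_0(u_0)$.

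Let $\mu$ equal $0$, $b$ and $R^2$ with probabilities proportional to
$$1,\qquad a=\frac{x-\alpha}{\alpha K(u_0)},\qquad t\in[1+\gamma,1+2\gamma]\cdot\frac{(1-x)\epsilon}\alpha.$$
We have $ab^2+tR^4=o(1)$, so this law is realized by an instance.

*Step 2: The cutoff.* Multiply $H$ by the normalizing constant $1+a+t$ and call the result $H_t$. By (6) it is strictly decreasing in $t$, once $\gamma^2<\alpha$. By the choice of $u_0$,
$$H_t(u)\ge(1-x)\,w_0(u)-\alpha t\qquad(u\le u_0).\tag{7}$$
By (6) and part 5 of Lemma A.1,
$$H_t(u_0)\le\epsilon\,\{-\gamma(1-x)+O(\gamma^2)+o(1)\}<0$$
for small $\gamma$ and large $u_0$. By Lemma A.2 we can choose $t$ so that the instance is regular, with limiting cutoff $\tau\le u_0$.

Inequality (7) gives $\epsilon\le w_0(\tau)\le(1+2\gamma)\epsilon$. Moreover,
$$w_+^b(u_0)\le w_+^b(\tau)\le K(u_0)\,w_0(\tau)\le(1+2\gamma)\,w_+^b(u_0).$$
So the three kinds of discoveries have the required proportions, up to $O(\gamma)+o(1)$.

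*Step 3: Aggregation.* By parts 2 and 3 of Lemma A.1, all but an $o(1)$ fraction of the null and weak discoveries are singletons. By part 5, all but an $o(1)$ fraction of the strong features are selected by every run.

Count features in units of $n\bar p$, and ignore errors $O(\gamma)+o(1)$. There are $N$ singleton classes, each of size $x$ and null fraction $\alpha/x$. There is one common class of size $1-x$, with no nulls.

The random rule discards $N\beta$ singletons and keeps the other $N(x-\beta)$, together with the common class. Its FDP is $\mathsf h(x)$. Choose $x$ to maximize $\mathsf h$.

For the strict rule, let $d$ attain $F^\circ$. Take $x$ slightly larger than $N\beta/d$, so that $(d-1)x<N\beta<dx$. Since $\tau>0$, Lemma A.3 shows that the singleton classes have distinct rates. Exactly $d$ of them are discarded, and the FDP is
$$\frac{(N-d)\alpha}{(N-d)x+1-x}.$$
This tends to $\mathsf h(N\beta/d)=F^\circ$ as $x\downarrow N\beta/d$. In both cases, take $\gamma$ small and then $u_0$ large.

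*Step 4: The signal condition.* Assumption 7 of Sawaya (2025) asks for $c_*,\theta_*,\rho_*\in(0,1)$ with
$$(\alpha\rho_*-(1-\rho_*))\,\theta_*>\tfrac{1-\alpha}2(1-\theta_*)\tag{8}$$
such that two events hold with high probability. Let $u_*$ be the $\lfloor c_*n\rfloor$-th largest value of $|M_j|$. First, at least $\theta_*\lfloor c_*n\rfloor$ relevant features have $|M_j|>u_*$. Second, for every $u\le u_*$, at least a fraction $\rho_*$ of the relevant features with $|M_j|>u$ have $M_j>0$.

Choose $\rho_*$ strictly between $1/(1+\alpha)$ and $1/(1+\gamma^2)$. Then choose $\theta_*$ close enough to $1$ for (8). Since $K(u)\to\infty$, there is $u_1>0$ with $\mathbb P(\text{relevant}\mid|M|>u_1)>\theta_*$. Put $c_*=\mathbb P(|M|>u_1)$. Then $u_*\to u_1$ in probability, and the first event follows. The second follows from (6) and uniform convergence on $[0,u_1+1]$. ∎

### A.5 Proofs of Theorem 3 and Corollary 4.1

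*Step 1: The limit.* Let $\nu_j^{(N)}$ be the fraction of the first $N$ runs that select $j$. Since $|\hat S_k|/n\to\bar p$ in $L^1$,
$$\frac1n\sum_j\mathbb E\big|n\bar p\,I_j-\nu_j^{(N_n)}\big|\to0.$$
The runs are independent and identically distributed given the data. Hence $\mathbb E|\nu_j^{(N_n)}-\nu_j^{(N)}|\le N^{-1/2}$ for $N\le N_n$. Both statements also hold when the average over $N_n$ runs is replaced by the conditional expectation.

For fixed $N$, the empirical law of the $\nu_j^{(N)}$ converges to the law of $\mathrm{Bin}(N,p(T))/N$, jointly with the labels. Letting $N\to\infty$, the empirical law of $n\bar p\,I_j$ converges to that of $p(T)$, jointly with the labels.

Since $\rho>0$, the law of $p(T)$ has no atoms and its support is an interval. Under either rule, therefore,
$$\mathsf{FDP}\overset{\rm p}\to\mathbb P(\text{null}\mid|T|>t_*),\qquad\text{where}\quad\mathbb E[p(T);|T|\le t_*]=\beta\bar p.$$

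*Step 2: The upper bound.* By Lemma A.4, this limit is at most $\pi_0$ and at most $f=\mathbb P(\text{null}\mid|T|=t_*)$. The null mass below $t_*$ is at least $f\beta\bar p$. By (5), $f\le\alpha/\beta$.

*Step 3: The lower bound.* Let $\beta=\alpha$, and take the instance of Section A.3. On $[0,u_0]$ its function $H$ is strictly decreasing in $t$, because strong features contribute negatively and weak features positively. By Lemma A.2 we can choose $t$ so that the instance is regular.

Let $\mathcal A=\{\text{not strong},\ |T|>t_*\}$. The discarded mass is $\alpha\bar p$, so (4) gives $\mathbb E[p(T);\mathcal A]\ge c'R^{-4}t$. By part 3 of Lemma A.1,
$$\mathbb E[p(T)^2;\text{ not strong}]=\mathbb P(M_1>\tau,\ M_2>\tau,\text{ not strong})\le te^{-c'R^2}.$$
Cauchy–Schwarz now gives $\mathbb P(\mathcal A)\ge c'R^{-8}e^{c'R^2}t$. As $R\to\infty$, strong features are therefore a vanishing fraction of the output.

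The bound $\mathbb P(\mathcal A)\ge e^{-R^2/2}$ also forces $t_*=O(R)$. The weak mean is $O(R^{-2})$. As in part 4 of Lemma A.1, null and weak features then satisfy $|T|>t_*$ with probabilities whose ratio tends to one. The limiting FDP is $\pi_0+o(1)$. ∎

*Proof of Corollary 4.1.* For $\beta=1/2$, the bound proved in part (i) of Theorem 2 equals $2\alpha N/(N+2\sqrt{N-1})\le2\alpha$. Theorem 3 also gives $2\alpha$.

If $\alpha\le1/2$, part (ii) applies for $N\ge3$. As $N\to\infty$, $\mathsf h(x)\to\alpha/x$ locally uniformly on $(\beta,1)$, and the points $N\beta/d$ become dense there. Hence $F$ and $F^\circ$ tend to $2\alpha$, which exceeds $q$ when $\alpha>q/2$.

If $\alpha>1/2$, the construction in part (ii) still applies to every $x\in(\alpha,1)$. It gives an FDP arbitrarily close to one for large $N$. ∎

### A.6 Proof of Proposition 2

*Part (i).* Encode a half by its indicator vector $\bm a\in\{0,1\}^m$, and normalize the loss as $\frac12(y-\varphi)^2$. The first-layer update is
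$$\bm W\leftarrow\bm W+\frac{2\kappa}m\bm X^\top\mathrm{diag}(\bm a)\,\bm D,$$
where row $i$ of $\bm D$ is $(y_i-\varphi)\nabla_{\bm u}\varphi^\top$, evaluated at $\bm W^\top\bm x_i$. Up to the factor $m/2$, the sensitivity is $\bm\xi=\bm W_L\bm c_L$. Here $\bm c_L$ is the average of $\nabla_{\bm u}\varphi$ over the half.

*Concentration.* For a large constant $C_0$, the event $\{\|\bm X\|_{\rm op}\le C_0\sqrt n,\ \|\bm W_0\|_F\le C_0\}$ has high probability. On it, the parameters stay bounded, and the rows of $\bm D$ are bounded Lipschitz functions of $(\bm W^\top\bm x_i,y_i,\vartheta)$. Induction over the $L$ steps shows that $\bm\xi$ is bounded and $O(1)$-Lipschitz, in Euclidean norms, as a function of
$$(\bm X/\sqrt n,\ \bm\varepsilon/\sqrt n,\ \bm W_0,\ \bm a/\sqrt n).$$
Apply Gaussian concentration to a Lipschitz extension. Given the splits, the entries of $\bm B^\top\bm\xi$ and the inner products of the vectors $\bm P^\perp\bm\xi$ lie within $o_{\sf p}(1)$ of bounded deterministic values.

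By exchangeability of the rows, these values depend on the splits only through the overlap of the two halves involved. For different runs the overlap is $m/4+O_{\sf p}(\sqrt m)$. By the Lipschitz bound in $\bm a$, this fluctuation changes the values by $o_{\sf p}(1)$. All the required limits therefore exist along subsequences.

*Nondegeneracy.* Put $s=\kappa L$, $\bar{\bm c}=\mathbb E\nabla_{\bm u}\varphi(\bm u;\vartheta_0)$, and $d_i=(y_i-\varphi)\,\bar{\bm c}^\top\nabla_{\bm u}\varphi$ at initialization. Up to $o_{\sf p}(1)$, we have $\bm c_L=\bar{\bm c}+O(s)$ and
$$\bm\xi=\bm W_0\bm c_L+\bm\Delta,\qquad\bm\Delta=\frac{2s}m\sum_ia_id_i\bm x_i+O(s^2).$$
The vectors $\bm W_0^\top\bm x$ and $\bm B^\top\bm x$ are asymptotically independent. Hence
$$\|\bm P^\perp\bm\xi\|=\|\bar{\bm c}\|+O(s),\qquad\bm B^\top\bm\xi=s\|\bar{\bm c}\|^2\,\mathbb E[y\,\bm B^\top\bm x]+O(s^2).$$

The initialization of one run is independent of the vectors of another, so it is asymptotically orthogonal to them. The cross-run inner product is thus $\langle\bm P^\perp\bm\Delta,\bm P^\perp\bm\Delta'\rangle+o_{\sf p}(1)$.

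The components of the $\bm x_i$ orthogonal to $\bm B,\bm W_0,\bm W_0'$ are independent of all $d_i$ and $d_i'$. Summing over the $m/4+o_{\sf p}(m)$ shared rows gives
$$\langle\bm P^\perp\bm\Delta,\bm P^\perp\bm\Delta'\rangle=s^2\,\frac nm\,\mathbb E\big[\mathbb E(d\mid y)^2\big]+O(s^3)+o_{\sf p}(1).$$
Here $\mathbb E(d\mid y)=\|\bar{\bm c}\|^2y-\text{const}$, which is nonzero because $y$ is not constant. For small fixed $s$, we obtain $\bm\theta\ne\bm0$ and $0<\rho<1/2$. These bounds are uniform over subsequences, so Assumption 2 holds with $\bm e$ parallel to $\mathbb E[y\,\bm B^\top\bm x]$.

*Part (ii).* This covariance is known from least-squares ensembles (LeJeune et al., 2020), and we include the short calculation. Let $A,A'$ be halves from different runs. Put $\bm Q=(\bm X_A^\top\bm X_A)^{-1}$, and define $\bm Q'$ likewise. Their eigenvalues are of order $1/n$ with high probability, and their traces converge to $\chi=1/(\delta-1)$.

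The estimation error on $A$ is $\bm Q\bm X_A^\top\bm\varepsilon_A$. Its component along $\bm B$ is $o_{\sf p}(1)$. By concentration of quadratic forms in $\bm\varepsilon$, its squared norm tends to $\chi$, and the inner product of the two errors is
$$\sum_{i\in A\cap A'}\bm x_i^\top\bm Q\bm Q'\bm x_i+o_{\sf p}(1).$$
The Sherman–Morrison formula and concentration of Gaussian quadratic forms give, uniformly in $i$,
$$\bm x_i^\top\bm Q\bm Q'\bm x_i=(1+o_{\sf p}(1))\,\mathrm{tr}(\bm Q\bm Q')\times\begin{cases}(1+\chi)^{-2},&i\in A\cap A',\\(1+\chi)^{-1},&i\in A\setminus A'.\end{cases}$$
The two index sets have asymptotically equal sizes, and the sum over all $i\in A$ equals $\mathrm{tr}\,\bm Q'\to\chi$. The shared rows therefore contribute $\chi/(2+\chi)$. Hence $\theta=\chi^{-1/2}=\sqrt{\delta-1}$ and $\rho=1/(2+\chi)=(\delta-1)/(2\delta-1)$. ∎
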